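# Bregman proximal methods with a fixed relative residual in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a Hilbert space, the hybrid proximal method converges strongly when its subproblems are solved with any fixed relative residual $\sigma<1$. We ask what remains of this in a Banach space. The subproblems are regularized by the Bregman distance of a fixed kernel, uniformly convex and uniformly smooth on bounded sets, with parameters at least $\lambda>0$. For maximal monotone operators with domain in a given bounded convex body, we determine within a factor of four the smallest gap that a method using only such approximate solutions can guarantee. A hybrid method with deepened cuts gives the upper bound. The lower bound holds for all methods, already for minimizing a linear function over a segment. If $d$ is the Banach–Mazur distance from the space to a Hilbert space, a suitable kernel gives strong convergence when $\sigma<2/(1+d)$, while no kernel and no method can ensure convergence when $\sigma>2/d$. In infinite dimensional $L^r$, with $1<r<\infty$ and $r\ne2$, the best gap for the squared norm is of order $\lambda\sigma^{2r/|r-2|}$, and no kernel improves this order.

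## 1 Introduction

Let $B$ be a reflexive real Banach space and $T:B\to\mathcal P(B^*)$ a maximal monotone operator. Proximal methods [23, 3] treat the problem

$$\text{find } x\in B \text{ with } 0\in T(x) \tag{1}$$

through a sequence of regularized problems. Given a point $x$ and a parameter $\lambda>0$, one looks for $\tilde x$ with

$$0\in T(\tilde x)+\lambda[f'(\tilde x)-f'(x)], \tag{2}$$

where $f$ is a differentiable convex function, the kernel. An inner solver will in general return a pair $v\in T(\tilde x)$ with a nonzero residual $e=v+\lambda[f'(\tilde x)-f'(x)]$. The simplest stopping rule, familiar from inexact Newton methods [7], asks the two terms of (2) to cancel to a fixed number of digits:

$$\|e\|_*\le\sigma\lambda\|f'(\tilde x)-f'(x)\|_*. \tag{3}$$

In a Hilbert space with $f=\frac12\|\cdot\|^2$, Solodov and Svaiter [24] showed that any $\sigma<1$ suffices for strong convergence, if each proximal step is followed by a projection of Haugazeau type [10]. Gárciga Otero and Svaiter [9] carried that method over to Banach spaces; see also [1] for exact subproblems. They do not use (3). Their Theorem 4.3 assumes that the errors tend to zero, and their Corollary 4.4 uses a test which, for $v\in T(\tilde x)$, reads

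$$\|e\|_*\,\|\tilde x-x\|\le\lambda D_f(\tilde x,x), \tag{4}$$

where $D_f$ is the Bregman distance. In the Hilbert case, (4) is (3) with $\sigma=1/2$. In other spaces it may demand an unbounded number of digits. The relative tests of [25, 11], and of recent work such as [14], are also expressed through $D_f$, and [21] assumes vanishing errors. The existence of inexact iterates for many such schemes is established in [20]. These works give sufficient conditions, and do not tell whether the additional accuracy is needed. This suggests three questions.

1.) In which spaces does some kernel make a fixed tolerance in (3) sufficient, and how large can that tolerance be?

2.) When the hybrid method fails under (3), can another method succeed with the same information?

3.) If none can, how well can (1) still be solved?

We consider kernels satisfying the uniform convexity and smoothness assumptions of [9]. The answers depend on one quantity, which we call the *defect* of $f$ on a set $U$:

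$$\delta_f(\sigma,U)=\sup_{x,y\in U}\Big\{\sigma\|f'(x)-f'(y)\|_*\|x-y\|-\langle f'(x)-f'(y),x-y\rangle\Big\}. \tag{5}$$

Suppose that the domain of $T$ lies in a known bounded closed convex set $U$. Measure the quality of a point $z$ by its gap, the least $\epsilon$ for which $0$ belongs to the enlargement $T^\epsilon(z)$. Consider all methods that learn about $T$ only through approximate solutions of (2), with tolerance $\sigma$ and parameters at least $\lambda$. We prove that the best gap they can guarantee lies between $\frac14\lambda\delta_f(\sigma,U)$ and $\lambda\delta_f(\sigma,U)$ (Theorem 4.4).

We then estimate the defect for all kernels at once. Let $d_B$ be the Banach–Mazur distance from $B$ to a Hilbert space. If $\sigma<2/(1+d_B)$, the method of [9] with a suitable quadratic kernel converges strongly under (3). If $\sigma>2/d_B$, every kernel has positive defect on every ball, so no method of the above kind always converges (Corollary 5.2). Thus a fixed positive tolerance can suffice only in spaces isomorphic to a Hilbert space. In infinite dimensional $L^r$ and in $W^{m,r}(\Omega)$, with $1<r<\infty$ and $r\neq2$, the defect on a ball is at least a constant times $\sigma^{2r/|r-2|}$ for every kernel, and the squared norm attains this order. For infinite dimensional superreflexive Banach lattices, the optimal exponent is given by type and cotype (Corollary 5.5).

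Several of our tools have a history. Maps with zero defect are the $\delta$-monotone maps, studied in Hilbert spaces by Kovalev [12]. It is a classical consequence of Kwapień's theorem [13] that a strongly convex function with Lipschitz derivative exists only on isomorphs of Hilbert spaces; Theorem 5.1 assumes neither property. Deepening the cuts until their intersection is empty, and then averaging, is the mechanism of level methods [15]. Lower bounds through indistinguishable problems go back to [18]; those of [8] concern iteration counts for Bregman gradient methods with exact information. Telescoping a convex function along a martingale is standard since [19], and we use it along two independent martingales together. We know of no earlier lower bound on the accuracy required in (2) that covers all kernels and all methods.

## 2 Preliminaries

Throughout, $B\neq\{0\}$ is reflexive, $0<\sigma<1$, $G(T)$ is the graph of $T$, and $S=T^{-1}(0)$. Let $f:B\to\mathbb R$ be strictly convex, lower semicontinuous and Gâteaux differentiable. Its Bregman distance and its modulus of total convexity are

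$$D_f(y,x)=f(y)-f(x)-\langle f'(x),y-x\rangle,\qquad \nu_f(x,t)=\inf_{\|y-x\|=t}D_f(y,x).$$

We call $f$ a *kernel* if it satisfies the following two assumptions, labelled as in [9].

**H2:** $\inf_{x\in E}\nu_f(x,t)>0$ for every $t>0$ and every bounded set $E\subset B$.

**H3:** $f'$ is uniformly continuous on bounded sets.

An example is $\frac12\|\cdot\|^2$, for a uniformly convex and uniformly smooth norm [11]. By H3, both $f$ and $f'$ are bounded on bounded sets.

One has $\nu_f(x,st)\ge s\nu_f(x,t)$ for $s\ge1$ [5]. Hence $\nu_f(x,\cdot)$ is nondecreasing and $D_f(\cdot,x)$ has bounded level sets. On a nonempty closed convex set $C$, the function $D_f(\cdot,x)$ therefore has a unique minimizer $\pi=\Pi^f_C(x)$, and

$$\langle f'(x)-f'(\pi),z-\pi\rangle\le0\qquad\text{for all } z\in C. \tag{6}$$

We shall also use the identity

$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle f'(y)-f'(x),z-y\rangle. \tag{7}$$

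For $\epsilon\ge0$, the enlargement of $T$ introduced in [2, 4] is

$$T^\epsilon(x)=\{v\in B^*:\ \langle u-v,y-x\rangle\ge-\epsilon\ \text{ for all }(y,u)\in G(T)\}.$$

It satisfies

$$\operatorname{dom}T^\epsilon\subset\overline{\operatorname{dom}T}. \tag{8}$$

Indeed, let $v\in T^\epsilon(x)$, let $\mu>0$, and let $J$ be the duality map. Since $T+\mu J(\cdot-x)$ is onto [22], there is $(y,u)\in G(T)$ with $v-u\in\mu J(y-x)$. Then $\mu\|y-x\|^2\le\epsilon$, and $\mu$ is arbitrary.

The *gap* of a point $z$ is

$$\gamma_T(z)=\sup_{(y,u)\in G(T)}\langle u,z-y\rangle.$$

By maximality, $\gamma_T$ is nonnegative and vanishes exactly on $S$. Moreover, $0\in T^\epsilon(z)$ if and only if $\gamma_T(z)\le\epsilon$. If $T=\partial\phi$, then $\gamma_T(z)\le\phi(z)-\inf\phi$, so lower bounds on the gap also apply to objective values.

Finally, we write $\Delta_\sigma(x,y)$ for the expression in braces in (5). Since $\Delta_\sigma(x,x)=0$, the defect on a nonempty set is nonnegative. It is finite when the set is bounded.

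## 3 The algorithm

We first extend (3) to allow for enlargements.

**Definition 3.1.** A triple $(\tilde x,v,\epsilon)$ is a *$\sigma$-solution* for $T$ at $(x,\lambda)$ if $v\in T^\epsilon(\tilde x)$ and the residual $e=v+\lambda[f'(\tilde x)-f'(x)]$ satisfies

$$\|e\|_*\|\tilde x-x\|+\epsilon\le\sigma\lambda\|f'(\tilde x)-f'(x)\|_*\|\tilde x-x\|, \tag{9}$$

with $e=0$ required when $\tilde x=x$. A *$\sigma$-solver* for $T$ assigns a $\sigma$-solution to each $(x,\lambda)\in B\times(0,\infty)$.

This test implies (3), and is equivalent to it when $\epsilon=0$. Our lower bounds use only $\epsilon=0$. Measuring the residual against $v$ would make little difference, because (3) implies $\|e\|_*\le\frac{\sigma}{1-\sigma}\|v\|_*$ and follows from $\|e\|_*\le\frac{\sigma}{1+\sigma}\|v\|_*$.

Exact solutions of (2) pass the test. They exist when $\operatorname{dom}T$ is bounded [22] or $f'$ is onto [3]; a further case is given in [9, Lemma 2.1].

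**Lemma 3.2.** *If $(\tilde x,v,\epsilon)$ is a $\sigma$-solution at $(x,\lambda)$, then*

$$\|v\|_*\le2\lambda\|f'(\tilde x)-f'(x)\|_*\qquad\text{and}\qquad\langle v,x-\tilde x\rangle-\epsilon\ge-\lambda\Delta_\sigma(x,\tilde x).$$

*Proof.* The first bound follows from (3). For the second, write

$$\langle v,x-\tilde x\rangle=\lambda\langle f'(\tilde x)-f'(x),\tilde x-x\rangle+\langle e,x-\tilde x\rangle$$

and apply (9). ∎

The data of the algorithm are a kernel $f$, a $\sigma$-solver for $T$, positive parameters $\lambda_k$, a closed convex set $U\supset\operatorname{dom}T$, and a depth $\theta\ge0$.

**Algorithm A:**

1. Take $x^0\in U$.

2. Given $x^k$, obtain a $\sigma$-solution $(\tilde x^k,v^k,\epsilon_k)$ at $(x^k,\lambda_k)$, and put
$$H_k=\{z:\langle v^k,z-\tilde x^k\rangle\le\epsilon_k-\lambda_k\theta\},\qquad W_k=\{z:\langle f'(x^0)-f'(x^k),z-x^k\rangle\le0\}.$$

3. If $U\cap H_k\cap W_k=\emptyset$, stop. Otherwise put $x^{k+1}=\Pi^f_{U\cap H_k\cap W_k}(x^0)$ and return to step 2.

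For $U=B$ and $\theta=0$, this is the method of [9] with the test (9). For $\theta>0$ the cuts may discard solutions. This is intentional: an empty intersection will certify that a point of small gap is available.

## 4 Convergence analysis

Items a) and b) of the next lemma follow the analysis in [24, 9]. Item c) is where the defect enters.

**Lemma 4.1.** *As long as the iterates of Algorithm A are defined, the following hold.*

*a) $U\cap H_0\cap\dots\cap H_{k-1}\subset W_k$.*

*b) $D_f(z,x^k)+D_f(x^k,x^0)\le D_f(z,x^0)$ for all $z\in W_k$. Consequently,*

$$\sum_{j<k}D_f(x^{j+1},x^j)\le D_f(x^k,x^0). \tag{10}$$

*c) $\theta-\Delta_\sigma(x^k,\tilde x^k)\le2\|f'(\tilde x^k)-f'(x^k)\|_*\,\|x^{k+1}-x^k\|$.*

*Proof.* We have $W_0=B$, and (6) gives $U\cap H_k\cap W_k\subset W_{k+1}$. So a) follows by induction.

The first inequality in b) follows from (7) and the definition of $W_k$. Applying it to $x^{j+1}\in W_j$ and summing gives (10).

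For c), use $x^{k+1}\in H_k$ and Lemma 3.2 to get

$$\langle v^k,x^k-x^{k+1}\rangle\ge\langle v^k,x^k-\tilde x^k\rangle-\epsilon_k+\lambda_k\theta\ge\lambda_k[\theta-\Delta_\sigma(x^k,\tilde x^k)].$$

Now bound $\|v^k\|_*$ by Lemma 3.2. ∎

### 4.1 Strong convergence

**Theorem 4.2.** *Let $f$ be a kernel with $\delta_f(\sigma',B)=0$ for some $\sigma'>\sigma$. Assume that $S\ne\emptyset$ and $\sup_k\lambda_k<\infty$. Then Algorithm A with $U=B$ and $\theta=0$ never stops, and $\{x^k\}$ converges strongly to $\hat x=\Pi^f_S(x^0)$.*

*Proof.* Since $\theta=0$, the definition of the enlargement gives $S\subset H_k$. By Lemma 4.1 a), also $S\subset W_k$. So the algorithm never stops, and $D_f(x^k,x^0)\le D_f(\hat x,x^0)$. Therefore $\{x^k\}$ is bounded, and (10) together with H2 gives $\|x^{k+1}-x^k\|\to0$.

The hypothesis on $f$ implies

$$-\Delta_\sigma(x^k,\tilde x^k)\ge(\sigma'-\sigma)\|f'(\tilde x^k)-f'(x^k)\|_*\|\tilde x^k-x^k\|.$$

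As $f'$ is injective, Lemma 4.1 c) yields

$$(\sigma'-\sigma)\|\tilde x^k-x^k\|\le2\|x^{k+1}-x^k\|\to0.$$

By H3, Lemma 3.2 and (9), we obtain $\|v^k\|_*\to0$ and $\epsilon_k\to0$.

Let $x^\infty$ be a weak cluster point of $\{x^k\}$. For each $(y,u)\in G(T)$, pass to the limit in $\langle u-v^k,y-\tilde x^k\rangle\ge-\epsilon_k$ along a subsequence. This gives $\gamma_T(x^\infty)\le0$, so $x^\infty\in S$. The sequence $D_f(x^k,x^0)$ is nondecreasing, and by weak lower semicontinuity its limit is at least $D_f(x^\infty,x^0)\ge D_f(\hat x,x^0)$. Lemma 4.1 b) with $z=\hat x$ now gives $D_f(\hat x,x^k)\to0$, and H2 finishes the proof. ∎

### 4.2 The case of positive defect

One pair of points with $\Delta_\sigma>0$ is enough to hide the solution from every possible call to the solver. Below, $N_C$ denotes the normal cone operator of $C$.

**Proposition 4.3.** *Let $f$ be a kernel, let $\lambda>0$, and let $a,b\in B$ satisfy $\Delta:=\Delta_\sigma(a,b)>0$. Put $C=[a,b]$, choose $g\in B^*$ with $\langle g,b-a\rangle=\lambda\Delta/2$, and define*

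$$T_a=N_C+g,\qquad T_b=N_C-g.$$

*a) These operators are maximal monotone, and their only zeroes are $a$ and $b$, respectively.*

*b) $\gamma_{T_a}(z)+\gamma_{T_b}(z)\ge\lambda\Delta/2$ for all $z\in B$.*

*c) For every $x\in B$ and $\mu\ge\lambda$, some triple $(\tilde x,v,0)$ is a $\sigma$-solution at $(x,\mu)$ for both operators.*

*Proof.* The operators are the subdifferentials of $\pm g$ plus the indicator function of $C$, which proves a). Since $g\in T_a(a)$ and $-g\in T_b(b)$, the sum in b) is at least

$$\langle g,z-a\rangle+\langle g,b-z\rangle=\lambda\Delta/2.$$

For c), let $h=b-a$ and take $h^*\in B^*$ with $\|h^*\|_*=1$ and $\langle h^*,h\rangle=\|h\|$. Set

$$w_a=f'(x)-f'(a),\qquad v_a=\mu\,(w_a-\sigma\|w_a\|_*h^*),$$

$$w_b=f'(x)-f'(b),\qquad v_b=\mu\,(w_b+\sigma\|w_b\|_*h^*).$$

Both $(a,v_a)$ and $(b,v_b)$ satisfy (3), with parameter $\mu$. It remains to show that one of these pairs lies in both graphs. Since $w_a-w_b=f'(b)-f'(a)$, the triangle inequality gives

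$$\langle v_b-v_a,h\rangle=\mu\Big[\sigma(\|w_a\|_*+\|w_b\|_*)\|h\|-\langle f'(b)-f'(a),h\rangle\Big]\ge\mu\Delta\ge\lambda\Delta.$$

Hence $\langle v_b,h\rangle\ge\lambda\Delta/2$ or $\langle v_a,h\rangle\le-\lambda\Delta/2$. In the first case, both $v_b-g$ and $v_b+g$ belong to $N_C(b)=\{w:\langle w,h\rangle\ge0\}$, so $v_b\in T_a(b)\cap T_b(b)$. In the second case, both $v_a-g$ and $v_a+g$ belong to $N_C(a)=\{w:\langle w,h\rangle\le0\}$, so $v_a\in T_a(a)\cap T_b(a)$. ∎

Fix $\lambda>0$ and a nonempty bounded closed convex set $U$. An *instance* is a maximal monotone operator $T$ with $\operatorname{dom}T\subset U$, together with a $\sigma$-solver for $T$. Such an operator always has zeroes.

A *$\lambda$-method* is any rule that calls the solver at pairs $(x,\mu)\in B\times[\lambda,\infty)$ and produces points of $B$. Its calls and outputs may depend on $f,\sigma,\lambda,U$ and on the answers received so far, but not otherwise on the instance. We put no limit on its memory or computation. Define

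$$\mathcal E_f(\sigma,\lambda,U)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \gamma_T(\text{output}),$$

where the infimum is over the $\lambda$-methods that return one point after finitely many calls.

**Theorem 4.4.** *For every kernel $f$, every $\lambda>0$ and every nonempty bounded closed convex set $U$,*

$$\tfrac14\,\lambda\,\delta_f(\sigma,U)\ \le\ \mathcal E_f(\sigma,\lambda,U)\ \le\ \lambda\,\delta_f(\sigma,U). \tag{11}$$

*Moreover:*

*a) If $\theta>\delta_f(\sigma,U)$ and $\lambda_k\equiv\lambda$, Algorithm A stops after a number of iterations bounded independently of the instance. The answers it has received determine a convex combination $\bar x$ of the points $\tilde x^j$ with $0\in T^{\lambda\theta}(\bar x)$.*

*b) If $\delta_f(\sigma,U)>0$, no $\lambda$-method produces on every instance a sequence converging weakly to a zero of $T$.*

*Proof.* We begin with a). Write $\delta=\delta_f(\sigma,U)$, and let $L>0$ bound the diameter of $f'(U)$. We have $x^k\in U$ by construction and $\tilde x^k\in U$ by (8). Lemma 4.1 c) therefore gives

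$$\|x^{k+1}-x^k\|\ge s:=\frac{\theta-\delta}{2L}$$

whenever $x^{k+1}$ is defined. If $x^k$ is defined, (10) implies

$$k\,\inf_{x\in U}\nu_f(x,s)\le\sup_{x\in U}D_f(x,x^0)<\infty.$$

By H2, this bounds $k$.

Suppose that the algorithm stops at iteration $k$. By Lemma 4.1 a), $U\cap H_0\cap\dots\cap H_k=\emptyset$. Put

$$\ell_j(z)=\langle v^j,z-\tilde x^j\rangle-\epsilon_j+\lambda\theta.$$

The convex set $\{(\ell_0(z),\dots,\ell_k(z)):z\in U\}$ misses the nonpositive orthant of $\mathbb R^{k+1}$. By separation, there are weights $\alpha_j\ge0$ with $\sum_j\alpha_j=1$ such that $\sum_j\alpha_j\ell_j\ge0$ on $U$. They can be chosen using only $U$ and the functions $\ell_j$.

Let $\bar x=\sum_j\alpha_j\tilde x^j$. For $(y,u)\in G(T)$, the inclusion $v^j\in T^{\epsilon_j}(\tilde x^j)$ gives

$$\langle u,\tilde x^j-y\rangle\le\langle v^j,\tilde x^j-y\rangle+\epsilon_j=\lambda\theta-\ell_j(y).$$

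Averaging, and using $y\in U$, we get $\gamma_T(\bar x)\le\lambda\theta$. This proves a). Letting $\theta\downarrow\delta$ gives the upper bound in (11).

For the remaining claims we may assume $\delta>0$. Take $a,b\in U$ with $\Delta_\sigma(a,b)>0$, and let $T_a,T_b$ be as in Proposition 4.3. Equip them with solvers that give identical answers for $\mu\ge\lambda$, and exact answers for $\mu<\lambda$. By induction on the number of calls, a $\lambda$-method behaves identically on the two instances. A sequence that it produces cannot converge weakly to both $a$ and $b$, which proves b). A point that it returns has gap at least $\lambda\Delta_\sigma(a,b)/4$ on one of the two instances. Taking the supremum over $a,b$ gives the lower bound in (11). ∎

Theorems 4.2 and 4.4 identify the critical tolerance of a kernel as

$$\inf_{x\ne y}\frac{\langle f'(x)-f'(y),x-y\rangle}{\|f'(x)-f'(y)\|_*\,\|x-y\|}.$$

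Below this value the hybrid method converges strongly, and above it no $\lambda$-method always converges.

**Remark 4.5.** Randomization does not help: the output has the same distribution on both instances, and one can take expectations in Proposition 4.3 b).

The thin domain is also inessential when the calls $(x,\mu)$ stay in a fixed bounded set. The vectors $v_a,v_b$ are then bounded. For large $K$, the same answers are therefore valid for the subdifferentials of the Lipschitz functions $\pm g+K\operatorname{dist}(\cdot,C)$, whose minimizers are still $a$ and $b$.

## 5 Estimates for the defect

### 5.1 The largest tolerance

Let $d_B\in[1,\infty]$ be the infimum of the numbers $d$ for which $B$ carries an inner product norm $|\cdot|$ satisfying

$$|x|\le\|x\|\le d\,|x|\qquad\text{for all }x\in B. \tag{12}$$

The defect is always computed with the given norm $\|\cdot\|$.

**Theorem 5.1.**

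*a) If some kernel satisfies $\delta_f(\sigma,U)=0$ on a set $U$ with nonempty interior, then $d_B\le2/\sigma$.*

*b) If (12) holds and $\sigma\le2/(1+d)$, then the kernel $f=\frac12|\cdot|^2$ satisfies $\delta_f(\sigma,B)=0$.*

*Proof.* a) Let $U$ contain the ball of center $x_0$ and radius $2\rho$. Fix a finite dimensional subspace $E\ne\{0\}$ of $B$, and define $F(y)=f(x_0+y)$ for $y\in E$. Restriction to $E$ does not increase dual norms. Hence, for $y,z\in E$ of norm less than $2\rho$,

$$\langle F'(y)-F'(z),y-z\rangle\ge\sigma\|F'(y)-F'(z)\|_{E^*}\|y-z\|.$$

Let $\Phi$ be the convolution of $F$ with a smooth probability density supported in the ball of radius $\rho$ of $E$. Then $\Phi$ is smooth and strictly convex. By the triangle inequality for integrals, $\Phi'$ satisfies the same inequality on the open ball of radius $\rho$. At some point of that ball the Hessian $A:E\to E^*$ of $\Phi$ is nonzero. Differentiating there gives

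$$\langle Ah,h\rangle\ge\sigma\|Ah\|_{E^*}\|h\|\qquad\text{for all }h\in E. \tag{13}$$

The map $A$ is symmetric and positive semidefinite. It is also injective. Otherwise, take $u\ne0$ with $Au=0$ and $w$ with $Aw\ne0$, and put $h=w+tu$ in (13). As $t\to\infty$, the left side is constant and the right side is unbounded.

Thus $|h|_A=\langle Ah,h\rangle^{1/2}$ is an inner product norm on $E$. Let $\alpha$ and $\beta$ be the minimum and maximum of $\|\cdot\|$ on its unit sphere, attained at $w$ and $u$, respectively. Changing the sign of $w$ if needed, assume $c:=\langle Au,w\rangle\ge0$.

Choose $\xi\in E^*$ with $\|\xi\|_{E^*}=1$ and $\langle\xi,u\rangle=\beta$. Then $\langle\xi,h\rangle\le\beta|h|_A$ for all $h$, with equality at $u$, so $\xi=\beta Au$. For $h=u+w$ we obtain

$$\langle Ah,h\rangle=2(1+c),\qquad\|h\|\ge\langle\xi,h\rangle=\beta(1+c),\qquad\|Ah\|_{E^*}\ge\frac{\langle Ah,w\rangle}{\|w\|}=\frac{1+c}{\alpha}.$$

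Now (13) gives $\beta/\alpha\le2/\sigma$. So the norm $\alpha|\cdot|_A$ satisfies (12) on $E$ with $d=2/\sigma$.

Take the pointwise limit of these norms along an ultrafilter refining the order filter of the finite dimensional subspaces. The limit is a norm on $B$ that satisfies the parallelogram law and (12) with $d=2/\sigma$.

b) Write $(\cdot|\cdot)$ for the inner product, so that $f'(h)=(h|\cdot)$. Fix $h\neq0$. Choose $\xi\in B$ such that the functional $(\xi|\cdot)$ has norm one in $B^*$ and $(\xi|h)=\|h\|$. Then $|\xi|^2\le\|\xi\|\le d|\xi|$, so $|\xi|\le d$.

If $\|w\|\le1$, then $|w|\le1$ and $(\xi|w)\le1$. The vector $2(\xi|h)h/|h|^2-\xi$ has length $|\xi|$. Pairing it with $w$ gives Buzano's inequality [6], and hence

$$\|h\|\,(h|w)=(\xi|h)(h|w)\le\tfrac12\big(|\xi||w|+(\xi|w)\big)|h|^2\le\tfrac{1+d}{2}|h|^2.$$

Taking the supremum over $w$ yields $\|h\|\,\|f'(h)\|_*\le\frac{1+d}2\langle f'(h),h\rangle$. Since $f'$ is linear, this proves b). ∎

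**Corollary 5.2.**

*a) If $\sigma<2/(1+d_B)$, there is a quadratic kernel for which Algorithm A, with $U=B$, $\theta=0$ and bounded parameters, converges strongly to $\Pi^f_S(x^0)$ whenever $S\ne\emptyset$.*

*b) Let $\sigma>2/d_B$, and let $U$ be bounded, closed and convex with nonempty interior. Then $\mathcal E_f(\sigma,\lambda,U)>0$ for every kernel and every $\lambda>0$, and no $\lambda$-method converges weakly to a zero on all instances. If $B$ is not isomorphic to a Hilbert space, this applies to every $\sigma>0$.*

*Proof.* For a), choose $d>d_B$ with $\sigma<\sigma':=2/(1+d)$, and combine Theorems 5.1 b) and 4.2. For b), combine Theorems 5.1 a) and 4.4. ∎

For example, $d_B=n^{|1/2-1/r|}$ when $B=\ell_r^n$. The largest admissible tolerance in $\ell^n_r$, $r\ne2$, is therefore asymptotic to $2n^{-|1/2-1/r|}$ as $n\to\infty$.

### 5.2 The attainable accuracy

We say that $B$ *contains $\ell_p^n$ uniformly* if, for every $n$, it has a subspace at Banach–Mazur distance at most $2$ from $\ell_p^n$.

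**Theorem 5.3.** *Let $1\le p<q<\infty$ and $1/\kappa=1/p-1/q$. Assume that $B$ contains both $\ell_p^n$ and $\ell_q^n$ uniformly. Let $f$ be a kernel, and let $U$ contain a closed ball $V$ of radius $5\rho>0$. Put*

$$m=\inf_{x\in V}\nu_f(x,\rho/2)>0,\qquad M=\sup_Vf-\inf_Vf<\infty.$$

*Then, for every $\sigma\in(0,1)$,*

$$\delta_f(\sigma,U)\ge\frac m2\left(\frac{\sigma}{3+M/m}\right)^{\kappa}.$$

*Proof.* We compare two independent random walks in $V$. The first has long steps, along which $f$ has little curvature on average. The second has short steps, along which $f'$ must change appreciably on average.

Fix $n\geq 1$, and set $t=\rho n^{-1/q}$ and $\tau=\rho n^{-1/p}$, so that $t/\tau=n^{1/\kappa}\geq 1$. Choose $h_1,\dots,h_n$ and $u_1,\dots,u_n$ in $B$ such that, for all $s\in\mathbb R^n$,

$$t\|s\|_q\le\Big\|\sum_ls_lh_l\Big\|\le2t\|s\|_q,\qquad\frac\tau2\|s\|_p\le\Big\|\sum_ls_lu_l\Big\|\le\tau\|s\|_p.$$

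Let $\xi_l,\eta_l$ be independent symmetric random signs, and let $x_0$ be the center of $V$. For $0\le i,j\le n$, define

$$Z_{i,j}=x_0+2\sum_{l\le i}\xi_lh_l+\sum_{l\le j}\eta_lu_l.$$

All these points lie in $V$, and $\|Z_{i,n}-Z_{i,0}\|\ge\rho/2$.

Now let $i,j$ be uniform on $\{1,\dots,n\}$, independent of each other and of the signs. Put

$$z=Z_{i-1,j-1},\qquad h=\xi_ih_i,\qquad u=\eta_ju_j,\qquad a=z+h,\qquad b=z+u.$$

Then $b=Z_{i-1,j}$, and $a$ is the midpoint of $z$ and $Z_{i,j-1}$. So $a,b\in V$. Conditionally on $(i,j,z)$, the vectors $h$ and $u$ are independent and have mean zero. Therefore

$$\mathbb E\langle f'(a),u\rangle=\mathbb E\langle f'(b),h\rangle=0.$$

With $\alpha=\mathbb E\langle f'(a),h\rangle$ and $\beta=\mathbb E\langle f'(b),u\rangle$, it follows that

$$\mathbb E\langle f'(b)-f'(a),b-a\rangle=\alpha+\beta,\qquad\mathbb E\langle f'(b)-f'(a),u\rangle=\beta. \tag{14}$$

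Convexity, Jensen's inequality and telescoping in $i$ give

$$\alpha\le\mathbb E[f(z+2h)-f(z+h)]\le\mathbb E[f(z+2h)-f(z)]=\frac1n\mathbb E[f(Z_{n,j-1})-f(Z_{0,j-1})]\le\frac Mn.$$

Convexity and telescoping in $j$ give

$$\beta\ge\mathbb E[f(z+u)-f(z)]=\frac1n\mathbb E[f(Z_{i-1,n})-f(Z_{i-1,0})]=\frac1n\mathbb E\,D_f(Z_{i-1,n},Z_{i-1,0})\ge\frac mn.$$

The last equality holds because $Z_{i-1,n}-Z_{i-1,0}$ has mean zero and is independent of $Z_{i-1,0}$.

Since $\|u\|\le\tau$, the second identity in (14) implies $\mathbb E\|f'(b)-f'(a)\|_*\ge\beta/\tau$. Also $\|b-a\|\ge t-\tau$. Using the first identity in (14), we conclude that

$$\delta_f(\sigma,U)\ge\mathbb E\,\Delta_\sigma(a,b)\ge\sigma\frac{t-\tau}{\tau}\beta-\alpha-\beta\ge(\sigma n^{1/\kappa}-2)\beta-\frac Mn.$$

Let $K=3+M/m$ and choose $n=\lceil(K/\sigma)^\kappa\rceil\le2(K/\sigma)^\kappa$. The right side is then at least

$$\Big(1+\frac Mm\Big)\frac mn-\frac Mn=\frac mn\ge\frac m2\Big(\frac\sigma K\Big)^\kappa.\qquad∎$$

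The matching upper bound uses the following inequality of Xu and Roach [26]. In a smooth, uniformly convex space with modulus of convexity $\omega$, there is $c>0$ such that

$$\langle Jx-Jy,x-y\rangle\ge cR^2\,\omega\!\left(\frac{\|x-y\|}{2R}\right),\qquad R=\max\{\|x\|,\|y\|\}>0. \tag{15}$$

**Proposition 5.4.** *Let $1<p\le2\le q<\infty$, with $p<q$, and let $1/\kappa=1/p-1/q$. Assume that some equivalent norm $\|\cdot\|_0$ on $B$ has modulus of smoothness of power type $p$ and modulus of convexity of power type $q$. Then $f=\frac12\|\cdot\|_0^2$ is a kernel. For each bounded set $U$ there is $C$ such that $\delta_f(\sigma,U)\le C\sigma^\kappa$ for all $\sigma\in(0,1)$.*

*Proof.* The norm $\|\cdot\|_0$ is uniformly convex and uniformly smooth, so $f$ is a kernel. The dual norm has modulus of convexity of power type $p'=p/(p-1)$ [16, Section 1.e], and its duality map is the inverse of $f'$.

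For $x,y\in U$, put $s=\langle f'(x)-f'(y),x-y\rangle$. Apply (15) in both spaces. Since $q,p'\ge2$ and $U$ is bounded, we obtain

$$\|x-y\|\le C_1s^{1/q},\qquad\|f'(x)-f'(y)\|_*\le C_1s^{1/p'},$$

with $C_1$ independent of $x,y$. As $1/q+1/p'=1-1/\kappa$,

$$\Delta_\sigma(x,y)\le C_1^2\sigma s^{1-1/\kappa}-s.$$

The right side is positive only if $s<(C_1^2\sigma)^\kappa$, and in that case it is at most $(C_1^2\sigma)^\kappa$. ∎

Let $p_B$ be the supremum of the Rademacher types of $B$, and $q_B$ the infimum of its cotypes. Define $\kappa_B$ by $1/\kappa_B=1/p_B-1/q_B$, with $\kappa_B=\infty$ if $p_B=q_B$.

**Corollary 5.5.** *Let $B$ be infinite dimensional and superreflexive. Let $U$ be bounded, closed and convex with nonempty interior. The constants below do not depend on $\sigma$ or $\lambda$.*

*a) If $\kappa_B<\infty$, every kernel satisfies $\mathcal E_f(\sigma,\lambda,U)\ge c\lambda\sigma^{\kappa_B}$ for some $c>0$.*

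*b) If $B$ is an $L^r$ space or $W^{m,r}(\Omega)$, with $1<r<\infty$ and $r\neq2$, every kernel satisfies*

$$\mathcal E_f(\sigma,\lambda,U)\ge c\,\lambda\,\sigma^{2r/|r-2|}$$

*for some $c>0$. For $f=\frac12\|\cdot\|^2$, the reverse inequality holds with another constant.*

*c) If $B$ is a Banach lattice, $\kappa_B$ is the supremum of the exponents $\kappa$ for which some kernel satisfies $\mathcal E_f(\sigma,\lambda,U)\le C\lambda\sigma^\kappa$.*

*Proof.* By (11), it suffices to estimate the defect.

Superreflexivity gives $p_B>1$ and $q_B<\infty$. By the Maurey–Pisier theorem [17], $B$ contains $\ell^n_{p_B}$ and $\ell^n_{q_B}$ uniformly. So a) follows from Theorem 5.3.

The spaces in b), with their usual norms, are isometric to subspaces of $L^r$ spaces. They contain $\ell_r^n$, spanned by disjointly supported functions, and they contain $\ell_2^n$ uniformly by Dvoretzky's theorem. Their moduli of smoothness and convexity have power types $\min\{r,2\}$ and $\max\{r,2\}$ [16, Section 1.e]. Theorem 5.3 and Proposition 5.4 therefore apply with $1/\kappa=|1/2-1/r|$.

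For c), let $1<p<p_B$ and $q_B<q<\infty$. The lattice is $p$-convex and $q$-concave. Hence it has a single equivalent norm with moduli of smoothness and convexity of power types $p$ and $q$ [16, Proposition 1.d.8 and Section 1.f]. By Proposition 5.4, every exponent below $\kappa_B$ is attained. By a), no larger exponent is. ∎

Thus, to guarantee a small gap $\epsilon$ in $L^r$ with a fixed kernel, the relative residual must be at most of order $(\epsilon/\lambda)^{|1/2-1/r|}$, and for the squared norm this order suffices. For general superreflexive spaces we have proved only the lower bound in a). We do not know whether exponents arbitrarily close to $\kappa_B$ can always be attained.
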